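# The Truncation Bias of Off-Policy Natural Actor-Critic Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-run behavior of the tabular off-policy natural actor-critic algorithm of Khodadadian, Chen and Maguluri, whose $Q$-trace critic truncates the importance sampling ratios. We ask whether one can tell, given the model, that a truncation level is harmless. We first determine the worst-case truncation bias for small actor stepsizes. It is $B=\gamma\delta/((1-\gamma)(1-\gamma+\gamma\delta))$, where $\delta$ is the largest probability mass that truncation can remove. We then show that it is undecidable whether the algorithm converges to an optimal policy or loses almost $B$ forever. This holds on MDPs with a fixed number of states, two actions and positive transition probabilities. It also holds for the sampled algorithm, run from the uniform policy with constant stepsizes on a single trajectory.

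## 1. Introduction

Reinforcement Learning (RL) is best understood in the tabular setting. A finite Markov Decision Process (MDP) with a known model can be solved by linear programming, and Natural Policy Gradient (NPG) reaches its optimal value with any constant stepsize [1]. Natural actor-critic (NAC) is the sampled version of NPG: a critic estimates the $Q$-function of the current policy, and an actor moves toward the actions with larger estimates.

When the data come from a fixed behavior policy, the critic can correct for the mismatch with Importance Sampling (IS). Khodadadian, Chen and Maguluri [13] introduced the $Q$-trace critic, which reduces variance by truncating the IS ratios at a level $\bar\rho$. Their bound for the resulting algorithm contains a *truncation bias*, which no amount of data removes.

*Is a Given Truncation Level Harmless?* A biased critic can still rank actions correctly, so the loss on a particular MDP may be zero even when the bound is large. To choose $\bar\rho$ well, one would like an instance-dependent bound that recognizes these cases. We show that no computable bound recognizes them all, even with full knowledge of the model.

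**Table 1.** Bounds on the truncation bias, where $\delta=\max(0,1-\bar\rho\min_{s,a}\pi_b(a|s))$.

| Reference | Bias | Comments |
|---|---|---|
| [13] | $4\delta/(1-\gamma)^4$ | Constant actor stepsize |
| [5]¹ | $\mathcal O(\delta/(1-\gamma)^4)$ | Increasing actor stepsizes |
| [8, 19]¹ | $\mathcal O(\delta/(1-\gamma)^3)$ | Small actor stepsize |
| This work | $\gamma\delta/((1-\gamma)(1-\gamma+\gamma\delta))$ | Small actor stepsize. Sharp, and undecidable to distinguish from zero |

¹ Obtained by inserting the critic bias $\delta/(1-\gamma)^2$ of [13] into these analyses.

### 1.1 Main Contributions

*The Worst-Case Bias.* We show that truncation costs no more than lowering the discount factor from $\gamma$ to $\gamma(1-\delta)$ can cost. The resulting constant is sharp.

*Uncomputability of the Actual Bias.* Fix any discount factor, any actor stepsize, any non-uniform behavior distribution on two actions, and any level $\bar\rho$ at which truncation is active. We show that convergence to an optimal policy is undecidable. The threshold on $\bar\rho$ is exact, since without truncation the algorithm with an exact critic is NPG.

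*Validity under Sampling.* With constant stepsizes the noise in the critic never vanishes, and its effect on the actor is unbounded. We show that the sampled algorithm can nevertheless perform an infinite computation without a mistake, with probability arbitrarily close to one.

### 1.2 Related Work

*Truncated IS ratios* appear in Retrace [16], V-trace [7] and $Q$-trace [13]. A common finite-sample analysis of these critics is given in [6], and [18] shows that the V-trace policy gradient can favor a suboptimal action. The sample complexity of off-policy actor-critic has since been improved to $\tilde{\mathcal O}(\epsilon^{-2})$ [5, 10]. Our subject is the error that remains with unlimited data. Our upper bound combines the statewise regret argument of [8] with the comparison of discount factors in [17].

*Learning in games* is known to support universal computation. Andrade, Frongillo and Piliouras [2] proved this for replicator dynamics, and Hirota [12] obtained noncomputable basin probabilities for multiplicative weights with a fixed stepsize. These are the closest results to ours. In a game, each player's payoff can be designed separately. Here there is one agent with one reward function, and all the interaction must come from the bias of a given critic.

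*Undecidability in control* is classical for piecewise constant drifts [3], hybrid automata [11], constrained random walks [9] and partially observed MDPs [14]. We borrow from this literature the use of counter machines and the encoding of counters by powers of two. To our knowledge, undecidable convergence has not been shown before for an RL algorithm on a finite, fully observed MDP.

Section 2 states the algorithm and the results. Section 3 reduces the main theorem to four propositions, and Section 4 concludes. Complete proofs are in the appendices.

## 2. Off-Policy Natural Actor-Critic: Algorithm and Asymptotic Bias

### 2.1 Background on Reinforcement Learning

An MDP has finite sets $\mathcal S$ and $\mathcal A$ of states and actions, rewards $\mathcal R(s,a)\in[0,1]$, transition probabilities $P(s'|s,a)$ and a discount factor $\gamma\in(0,1)$. We write $V^\pi,Q^\pi$ for the value functions of a policy $\pi$, and $V^*,Q^*$ for the optimal ones. Unmarked norms are sup-norms.

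The data form one trajectory $\{(S_k,A_k)\}$ of a behavior policy $\pi_b$. This policy has positive entries and induces an irreducible, aperiodic chain.

### 2.2 The Q-Trace Critic and the Actor

We recall Algorithm 2 of [13]. Its parameters are stepsizes $\alpha,\beta>0$, integers $K,n\ge1$, and truncation levels $\bar\rho\ge\bar c\ge1$. The policy $\pi_0$ is uniform.

Iteration $t$ uses the batch of samples with indices $t(K+n),\dots,(t+1)(K+n)$. The critic starts from $Q=0$. For each of the first $K$ indices $k$ in the batch, it adds to $Q(S_k,A_k)$ the quantity

$$
\alpha\sum_{i=k}^{k+n-1}\gamma^{i-k}\Big(\prod_{j=k+1}^{i}c_j\Big)\big[\mathcal R(S_i,A_i)+\gamma\rho_{i+1}Q(S_{i+1},A_{i+1})-Q(S_i,A_i)\big].
$$

Here $c_j$ and $\rho_j$ are the ratio $\pi_t(A_j|S_j)/\pi_b(A_j|S_j)$ truncated at $\bar c$ and $\bar\rho$. With $Q_{t+1}$ the final table, the actor sets

$$
\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp(\beta Q_{t+1}(s,a)).
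$$

We call this the *sampled algorithm*. For a target policy $\pi$, the critic estimates the unique solution $\tilde Q^\pi$ of

$$
\begin{aligned}
\tilde Q^\pi(s,a)&=\mathcal R(s,a)+\gamma\sum_{s'}P(s'|s,a)\tilde V^\pi(s'),\\
\tilde V^\pi(s)&=\sum_a\min\big(\pi(a|s),\bar\rho\pi_b(a|s)\big)\tilde Q^\pi(s,a).
\end{aligned}\tag{1}
$$

This function is denoted $Q^{\bar\rho,\pi}$ in [13]. It satisfies $0\le\tilde Q^\pi\le Q^\pi$. The *exact algorithm* uses $Q_{t+1}=\tilde Q^{\pi_t}$, so truncation is its only source of critic error.

We use the following form of Theorem 2.1 of [13].

**Lemma 2.1** ([13]). *There is a constant $C$ such that, for $\alpha\le1/C$ and $K\ge C\log(1/\alpha)$, every target policy $\pi$ and every first pair of the batch, the output $Q$ of the critic satisfies*

$$
\mathbb E\|Q-\tilde Q^\pi\|^2\le C\big(e^{-\alpha K/C}+\alpha\log(1/\alpha)\big).
$$

*The constant is explicit in $\gamma,n,\bar\rho,\bar c,|\mathcal S||\mathcal A|$, the mixing constants of the behavior chain, and a lower bound on its stationary state-action probabilities.*

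### 2.3 The Worst-Case Truncation Bias

With $\delta$ as in Table 1, define

$$
\gamma'=\gamma(1-\delta),\qquad B=\frac1{1-\gamma}-\frac1{1-\gamma'},\qquad \varepsilon_c=\sup_t\big(\mathbb E\|Q_{t+1}-\tilde Q^{\pi_t}\|^2\big)^{1/2}.
$$

**Theorem 2.1.** *For every state $s$ and every $T\ge1$,*

$$
V^*(s)-\frac1T\sum_{t<T}\mathbb E V^{\pi_t}(s)\le
\underbrace{B}_{\text{Truncation}}
+\underbrace{\frac{2\varepsilon_c}{1-\gamma'}}_{\text{Critic}}
+\underbrace{\frac1{1-\gamma'}\Big[\frac{\log|\mathcal A|}{\beta T}+\frac\beta8\Big(\frac1{1-\gamma}+2\varepsilon_c\Big)^2\Big]}_{\text{Actor}}.
$$

The proof is in Appendix A. Lemma 2.1 controls the second term, and the third is $\mathcal O(T^{-1/2})$ when $\beta=T^{-1/2}$. The next theorem shows that the first term cannot be reduced.

### 2.4 Uncomputability of the Truncation Bias

Let $\mathcal A=\{0,1\}$, and let $\pi_b(1|s)=p$ at every state. Fix $n\ge1$ and any rational parameters with

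$$
0<\gamma<1,\qquad \beta>0,\qquad 0<p<\tfrac12,\qquad 1\le\bar c\le\bar\rho<1/p .
$$

When a policy plays action $a$ with certainty, the weights in (1) sum to $\sigma_a$, where

$$
\sigma_1=\bar\rho p=1-\delta\;<\;\sigma_0=\min(1,\bar\rho(1-p)).
$$

Define

$$
G=\frac{\gamma(\sigma_0-\sigma_1)}{\sigma_0(1-\gamma)(1-\gamma\sigma_1)}>0 .
$$

We have $G=B$ whenever only the rarer action can be truncated, that is, whenever $\sigma_0=1$. This is always the case for $\bar\rho\ge2$.

A *two-counter machine* has finitely many lines and two counters $N_1,N_2\ge0$. Each non-halting line tests whether one counter is zero. Depending on the outcome, it changes each counter by at most one and moves to a line. Fix such a machine for which halting from $(N_1,N_2)=(\ell,0)$ is undecidable [15].

**Theorem 2.2.** *There is a finite set $\mathcal S$ with a distinguished state $o$ for which the following holds. Given $\ell\in\mathbb N$ and a rational $\epsilon>0$, call a run of the algorithm* correct *if it satisfies both statements below.*

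- *If the machine halts on $\ell$, then $\pi_t$ converges to an optimal policy.*
- *If it does not halt, then $\pi_t$ has no limit and $\liminf_t\,(V^*(o)-V^{\pi_t}(o))\ge G-\epsilon$.*

*From $\ell$ and $\epsilon$ one can compute:*

1. *an MDP on $\mathcal S$ with rational entries on which the exact algorithm is correct;*
2. *a rational $\alpha$, an integer $K$, and an MDP on $\mathcal S$ with real algebraic entries on which the sampled algorithm has $\varepsilon_c\le\epsilon$ and is correct with probability at least $1-\epsilon$.*

*All transition probabilities of both MDPs are positive.*

Let $\operatorname{Bias}(\mathcal M)=\limsup_T\frac1T\sum_{t<T}(V^*(o)-V^{\pi_t}(o))$ for the exact algorithm on $\mathcal M$.

**Corollary 2.2.1.** *Suppose $\sigma_0=1$, and consider rational MDPs on $\mathcal S$.*

1. *No algorithm approximates $\operatorname{Bias}$ to within a fixed error smaller than $B/2$.*
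2. *For every $\epsilon>0$, every computable rational upper bound on $\operatorname{Bias}$ is at least $B-\epsilon$ on some MDP where $\pi_t$ converges to an optimal policy.*

Indeed, a violation of either statement would decide the halting problem through Theorem 2.2 (1).

*Sharpness of the Gap.* By Theorem 2.1, the constant guess $B/2$ has error at most $B/2+\beta/(8(1-\gamma)^3)$. Thus, as $\beta\to0$, looking at the MDP does not improve the worst-case accuracy with which its bias can be predicted. Taking $\bar\rho=2$ and $p=(1-\delta)/2$ also shows that $B$ is optimal in Theorem 2.1 for all rational $\gamma,\delta\in(0,1)$.

*Sharpness of the Threshold.* If $\bar\rho\ge1/p$, then $\tilde Q^\pi=Q^\pi$, and the exact algorithm has $V^{\pi_t}\to V^*$ on every MDP [1].

*Scope.* Our MDPs are large and finely tuned, and we make no claim about typical instances. In part (2), the pair $(K,\alpha)$ depends on $\ell$ and $\epsilon$, and the MDP is tuned to that pair.

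## 3. Proof Sketch of Our Main Results

Theorem 2.1 rests on the fact that truncation keeps at least a fraction $1-\delta$ of each action probability. This section concerns Theorem 2.2.

Define the logits and the drift by

$$
y_t(s)=\frac1\beta\log\frac{\pi_t(1|s)}{\pi_t(0|s)},\qquad D_s(\pi)=\tilde Q^\pi(s,1)-\tilde Q^\pi(s,0).
$$

The algorithm then reads

$$
y_{t+1}=y_t+D(\pi_t)+\xi_t,\qquad y_0=0,\tag{2}
$$

where $\xi_t$ is the error in the critic's action difference.

### 3.1 Reading a Policy through Truncation

If $\pi(1|s)=\theta$, the weights in (1) sum to

$$
m(\theta)=\min(\theta,\bar\rho p)+\min(1-\theta,\bar\rho(1-p)).
$$

Consider two states with the same transitions and the same policy, whose rewards differ by a constant. Their true values differ by that constant. Their truncated values differ by $m(\theta)$ times the constant. A third state, whose two actions lead to these two states, can therefore observe $m(\theta)$. Chaining such pairs produces products.

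Formally, let $\mathcal J$ be a finite alphabet. For each nonempty word $\omega$ of length at most $|\mathcal J|$, create two states $\omega^+$ and $\omega^-$. Call them *copies* of the first letter of $\omega$, and let $\mathcal X$ be the set of all copies. The state space $\mathcal S$ may contain other states too.

For $V\in\mathbb R^{\mathcal S}$, put

$$
\Delta_\omega(V)=(4/\gamma)^{|\omega|}\big(V(\omega^+)-V(\omega^-)\big),\qquad\Delta_\emptyset(V)=1.
$$

All polynomials below have variables $(m_j)_{j\in\mathcal J}$ and degree at most $|\mathcal J|$. We write each monomial as a word in a fixed order. If $f$ has coefficients $f_\omega$, we set $\langle f,V\rangle=\sum_\omega f_\omega\Delta_\omega(V)$.

To *wire* $f$ into a state $s$, set $\mathcal R(s,0)=1/2$ and $\mathcal R(s,1)=1/2+f_\emptyset$. For each nonempty $\omega$, allot probability $|f_\omega|(4/\gamma)^{|\omega|}/\gamma$ to a move to $\omega^+$ under action 1 and to $\omega^-$ under action 0. Exchange the two destinations if $f_\omega<0$. Call $f$ *small* if $|f_\emptyset|\le1/8$ and the allotted probabilities sum to at most $(1-\gamma)/16$.

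Given small polynomials $(f_j)_{j\in\mathcal J}$, define the state $(j\omega)^\pm$ as follows.

- Wire $f_j$ into it.
- If $\omega$ is nonempty, both actions also lead to $\omega^\pm$ with probability $1/4$.
- If $\omega$ is empty, add $\gamma/4$ to both rewards of $j^+$.
- Spread the remaining probability uniformly over $\mathcal S$.

**Proposition 3.1.** *The following hold for every policy $\pi$.*

1. *If $x$ is a copy of $j$, then $D_x(\pi)=\langle f_j,\tilde V^\pi\rangle$.*
2. *For each polynomial $f$ there is a computable $C_f$, depending only on $f$ and $\gamma$, with $|\langle f,\tilde V^\pi\rangle|\le C_f$. If $|\pi(1|x)-\theta_j|\le d$ for every copy $x$ of every letter $j$ occurring in $f$, then*
$$
\big|\langle f,\tilde V^\pi\rangle-f\big((m(\theta_j))_j\big)\big|\le C_f\,d .
$$
3. *Both statements hold for the true value functions, with $m$ replaced by the constant $1$.*

The critic can thus implement any small polynomial feedback. If the polynomial vanishes at $(1,\dots,1)$, the true values do not register it.

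### 3.2 A Counter Machine That Tolerates Errors

We store the counters in ratios of logits and enlarge all logits at every machine step. The relative errors caused by noise are then summable.

Appendix B.2 constructs the following objects from the machine.

- A finite set $\mathcal I$ of coordinates, including a buffer $u$ and a flag $H$.
- A set of sign vectors $\nu\in\{\pm1\}^{\mathcal I}$, called *modes*. All have $\nu_H=-1$, and some are designated *halting*.
- Velocities $F_i:\{\pm1\}^{\mathcal I}\to\mathbb Q$ with $|F_i|\le2^{15}$, where $F_i$ depends on neither $\nu_i$ nor $\nu_H$. In a halting mode, $F_H(\nu)=1$ and $F_i(\nu)=\nu_i$ for $i\ne H$.
- An initial vector $z^\ell$ with $\|z^\ell\|=2^\ell$ and $z^\ell(H)=-1$.

Given $L\ge1$, $\lambda\in(0,1]$ and an integer $t_1$, define the *clock* $\tau_t=2^\ell L+\lambda(t-t_1)$ and the width $w_t=\tau_t^{3/4}$. A sequence $(z_t)_{t\ge t_1}$ with $z_{t_1}=Lz^\ell$ is *$U$-admissible* if it satisfies the following two conditions.

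- **(T1)** $\|z_{t+1}-z_t\|\le U\lambda$.
- **(T2)** If $\nu$ is a mode and $\nu_jz_t(j)\ge w_t$ for all $j\ne i$, then $|z_{t+1}(i)-z_t(i)-\lambda F_i(\nu)|\le\lambda/\tau_t$.

We say that $z_t$ is *settled* in $\nu$ if $\nu_jz_t(j)\ge w_t$ for all $j$. Let $t_*\le\infty$ be the first time it is settled in a halting mode.

**Proposition 3.2.** *Given $U\ge2^{15}$ and $\ell$, one can compute $L_0$ and $C$ such that the following hold for every $U$-admissible sequence with $L\ge L_0$.*

1. *We have $t_*<\infty$ if and only if the machine halts on $\ell$. If it does not halt, each of $z_t(u)\ge w_t$ and $z_t(u)\le-w_t$ occurs infinitely often.*
2. *We have $z_t(H)\le-w_t$ for $t_1\le t\le t_*$.*
3. *For finite $T\le t_*$, the set $[t_1,T)$ splits into at most $C\log\tau_T$ intervals. Apart from intervals of total length at most $Cw_T/\lambda$, the sequence is settled in a single mode on each.*

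### 3.3 Analysis of the Actor

Take $\mathcal J=\mathcal I\cup\{\star\}$ and $\mathcal S=\mathcal X\cup\{o,s_0,s_1\}$. The letter $\star$ produces a transient that moves the logits from zero to approximately $Lz^\ell$. At $o$, action $a$ leads almost always to $s_a$. Action 1 is better by about $G$, but truncation creates a near tie, which the flag $H$ breaks.

For a mode $\nu$, let $\pi^\nu$ be the following deterministic policy. Copies of $i\in\mathcal I$ play 1 exactly when $\nu_i=1$, copies of $\star$ play 1, the state $s_a$ plays $a$, and $o$ plays 0.

Write $e_t=\sum_{k<t}\xi_k$. A solution of (2) is *$\zeta$-faithful* if the following hold for all $0\le t<t'$.

- **(F1)** $\|e_{t'}-e_t\|\le\zeta\,(t'^{2/3}+t'-t)$.
- **(F2)** If some mode $\nu$ has $\|\pi_k-\pi^\nu\|\le e^{-\zeta\sqrt k}$ for all $k\in[t,t')$, then $|e_{t'}(x)-e_t(x)|\le\zeta t'^{2/3}$ for all $x\in\mathcal X$.

**Proposition 3.3.** *From $\ell$ and $\epsilon$ one can compute $\zeta>0$ and a rational MDP $\mathcal M$ on $\mathcal S$ with positive transition probabilities and $Q^*(o,1)-Q^*(o,0)\ge G-\epsilon$, such that every $\zeta$-faithful solution of (2) behaves as follows. If the machine halts, $\pi_t$ converges to a policy that is greedy for $Q^*$. Otherwise $\pi_t$ has no limit and $\pi_t(0|o)\to1$.*

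The exact algorithm has $\xi_t=0$, so it is faithful. Moreover,

$$
V^*(o)-V^{\pi}(o)\ge\pi(0|o)\big(Q^*(o,1)-Q^*(o,0)\big).\tag{3}
$$

This proves Theorem 2.2 (1).

### 3.4 Combining the Actor and the Sampled Critic

For fixed $K$ and $\alpha$, the mean output of the critic need not equal $\tilde Q^\pi$. Such a bias accumulates linearly in the logits and would eventually corrupt the counters. However, the computation spends almost all of its time near the finitely many policies $\pi^\nu$. We cancel the bias exactly at these policies by a perturbation of the MDP that leaves $Q^*$ unchanged.

**Proposition 3.4.** *Given $\mathcal M$, $\zeta$ and $\epsilon$ as above, one can compute $\alpha$, $K$ and an MDP $\mathcal M'$ with real algebraic entries, positive transition probabilities and the same $Q^*$ as $\mathcal M$, with the following property. The sampled algorithm on $\mathcal M'$ has $\varepsilon_c\le\epsilon$. With probability at least $1-\epsilon$, its logits form a $\zeta$-faithful solution of (2), where $D$ is the drift of $\mathcal M$.*

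Theorem 2.2 (2) follows from Propositions 3.3 and 3.4, together with (3) applied in $\mathcal M'$.

## 4. Conclusion and Future Work

The worst-case truncation bias of off-policy NAC has a simple closed form, while the bias on a given MDP cannot be computed. The cause is that the weights in (1) need not sum to one, so a constant shift of rewards reveals information about the policy.

Two questions remain open. Our construction needs $\sigma_0\ne\sigma_1$, so it does not cover the uniform behavior policy on two actions. We also do not know whether convergence is decidable for generic MDPs.

## Appendix A. Proof of Theorem 2.1

Let $\hat V_t(s)=\sum_a\pi_t(a|s)\tilde Q^{\pi_t}(s,a)$. Since $\bar\rho\pi_b(a|s)\ge1-\delta$, the weights in (1) lie between $(1-\delta)\pi$ and $\pi$. Hence

$$
(1-\delta)\hat V_t\le\tilde V^{\pi_t},\qquad \hat V_t\le V^{\pi_t}.\tag{4}
$$

Fix $s$, and let $R_t$ be the range of $Q_{t+1}(s,\cdot)$. Hoeffding's lemma gives

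$$
\frac1\beta\log\sum_{a'}\pi_t(a'|s)e^{\beta Q_{t+1}(s,a')}\le\sum_{a'}\pi_t(a'|s)Q_{t+1}(s,a')+\frac\beta8R_t^2 .
$$

The left sides telescope. For every $a$, their sum over $t<T$ is at least $\sum_{t<T}Q_{t+1}(s,a)-\beta^{-1}\log|\mathcal A|$. Also $\mathbb ER_t^2\le((1-\gamma)^{-1}+2\varepsilon_c)^2$.

Put $\bar V=T^{-1}\sum_{t<T}\mathbb E\hat V_t$. Take expectations, replace $Q_{t+1}$ by $\tilde Q^{\pi_t}$ on both sides, and use (1) and (4). For every $(s,a)$ we obtain

$$
\bar V(s)\ge\mathcal R(s,a)+\gamma'\sum_{s'}P(s'|s,a)\bar V(s')-\Xi,
$$

where

$$
\Xi=2\varepsilon_c+\frac{\log|\mathcal A|}{\beta T}+\frac\beta8\Big(\frac1{1-\gamma}+2\varepsilon_c\Big)^2.
$$

Iterating along an optimal policy $\pi^*$ yields

$$
\bar V(s)\ge\mathbb E_{\pi^*}\Big[\sum_k\gamma'^k\mathcal R(S_k,A_k)\,\Big|\,S_0=s\Big]-\frac\Xi{1-\gamma'}\ge V^*(s)-B-\frac\Xi{1-\gamma'},
$$

because $\sum_k(\gamma^k-\gamma'^k)=B$. The second inequality in (4) completes the proof. ∎

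## Appendix B. The Building Blocks

### B.1 Proof of Proposition 3.1

At a copy of $j$, the two actions differ only through the wiring. The wiring contributes $\langle f_j,\tilde V^\pi\rangle$ to the action difference, which proves (1).

The states $x^\pm=(j\omega)^\pm$ have the same wiring and the same uniform part. Therefore, for both actions,

$$
\tilde Q^\pi(x^+,a)-\tilde Q^\pi(x^-,a)=(\gamma/4)^{|\omega|+1}\Delta_\omega(\tilde V^\pi).
$$

The weights in (1) are 1-Lipschitz in $\pi$, and $0\le\tilde Q^\pi\le(1-\gamma)^{-1}$. Consequently

$$
\big|\Delta_{j\omega}(\tilde V^\pi)-m(\pi(1|x^+))\Delta_\omega(\tilde V^\pi)\big|\le\frac{2(4/\gamma)^{|\omega|+1}}{1-\gamma}\,\big|\pi(1|x^+)-\pi(1|x^-)\big| .
$$

We also have $|\Delta_\omega(\tilde V^\pi)|\le(4/\gamma)^{|\omega|}/(1-\gamma)$, and $m$ is 1-Lipschitz with values in $[0,1]$. Induction on the length of the word proves (2) for monomials, and linearity gives the general case. The same argument with the weights $\pi(a|s)$ proves (3). ∎

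### B.2 Construction of the Modes

Let $\Lambda=2^{14}$. We use three registers $r_0,r_1,r_2$, and represent the counter $N_j$ by $|z(r_j)|/|z(r_0)|\approx2^{N_j}$.

A machine step that tests $N_j$ and adds $(b_1,b_2)\in\{-1,0,1\}^2$ to the counters becomes a *round* of four instructions:

$$
\mathrm{TEST}(j),\quad\mathrm{MUL}(0,\Lambda),\quad\mathrm{MUL}(1,2^{b_1}\Lambda),\quad\mathrm{MUL}(2,2^{b_2}\Lambda).
$$

The instruction $\mathrm{MUL}(j,g)$ multiplies the magnitude of $r_j$ by $g$ and flips its sign. The instruction $\mathrm{TEST}(j)$ preserves magnitudes. It flips $r_j$ if $N_j=0$, and flips $r_0$ otherwise. For a test we set $g=1$.

A *node* $q$ records the machine line, the position in the round, the test outcome if already known, and the three register signs on entry. A halting node records only the halting line and the signs. Test nodes have two successors, multiplication nodes have one, and halting nodes have none. This graph has no loops or cycles of length two, since the position advances modulo four.

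The set $\mathcal I$ consists of $r_0,r_1,r_2,u,H$ and one *control* $c_q$ for each node. Each edge $q\to q'$ has the five modes below. The two edges leaving a test node share modes 1 and 2.

| Mode | Positive controls | Sign of $u$ | Register signs | Velocity of $u$ | Other motion | Next to reach zero |
|---|---|---|---|---|---|---|
| 1 | $c_q$ | $+$ | as in $q$ | $-g$ | none | $u$ |
| 2 | $c_q$ | $-$ | as in $q$ | $-g$ | MUL: $r_j$ toward zero at speed 1. TEST: $r_0,r_j$ toward zero at speeds $1,3/2$ | a register |
| 3 | $c_q$ | $-$ | as in $q'$ | $1$ | The flipped register keeps its velocity. In a test, the other reverses its velocity | $u$ |
| 4 | $c_q$ | $+$ | as in $q'$ | $1$ | $c_{q'}$ has velocity $1$ | $c_{q'}$ |
| 5 | $c_q,c_{q'}$ | $+$ | as in $q'$ | $1$ | $c_q$ has velocity $-1$ | $c_q$ |

The flag $H$ is negative. It and the controls with no listed motion move away from zero at unit speed. Registers with no listed motion stand still.

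A halting node has one mode, with the signs of row 1. In this mode $H$ has velocity $1$, and all other coordinates move away from zero at unit speed.

Two modes differ in exactly one coordinate only in the following cases.

- They are consecutive, including mode 5 and the first mode of $q'$. The coordinate that changes sign has the same velocity in both.
- They are modes 1 and 4 of one edge. The register in which they differ stands still in both.

The velocity of $i$ is therefore a function of the signs outside $\{i,H\}$. We call this function $F_i$, and set it to zero wherever no mode determines it.

Finally, $z^\ell$ has the signs of the first mode of the initial node, with positive registers. Its entries have magnitude one, except that $z^\ell(r_1)=2^\ell$.

### B.3 Proof of Proposition 3.2

A *phase* is a visit to one mode. Its *incoming* coordinate is the one that ended the previous phase; the first phase has none. By construction, the incoming coordinate moves toward its new sign at speed at least one.

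Let $N_1,N_2$ be the counters after $k$ machine steps, and put $N_0=0$. Define

$$
A_k=L\Lambda^k,\qquad X_k=A_k2^{\max(N_1,N_2)},\qquad W_k=(2^{28}X_k)^{3/4}.
$$

Since each counter is at most $\ell+k$,

$$
X_{k+1}\ge2^{13}X_k,\qquad W_k/A_k\le2^{21+\ell}L^{-1/4}2^{-k}.\tag{5}
$$

Let $J$ be the maximum of the clock and the magnitudes of all non-register coordinates. We prove that the following hold at the start of round $k$.

- **(I1)** The incoming coordinate has magnitude at most $W_k$. All others have the signs of the first mode of the correct node, and magnitude at least $A_k/2$.
- **(I2)** $\big|\log\big(|z(r_j)|/(A_k2^{N_j})\big)\big|\le(1-2^{-k})/100$ for $j=0,1,2$.
- **(I3)** $J\le2^{15}X_k$.

They hold for $k=0$.

*Step 1: An ideal round.* Start from the actual position, set the incoming coordinate to zero, and follow the table in continuous clock time. Let $d_i$ be the duration of phase $i$ of an instruction.

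In a multiplication, $d_2$ is the old magnitude of $r_j$. Then $d_3=gd_2$ is its new magnitude.

In a test, (I2) shows that $r_j$ reaches zero first if $N_j=0$, and that $r_0$ does so if $N_j\ge1$. In either case the other register keeps magnitude at least $0.3A_k$. Since $d_3=d_2$, phase 3 restores both magnitudes. Thus every instruction acts as intended.

In each instruction $d_3\ge d_2\ge0.6A_k$. After phase 3, every control has magnitude at least $d_3$, so $d_4,d_5\ge d_3$. At the end of the instruction, every non-register coordinate except $c_q$ has magnitude at least $d_3$. Together with (I1), this gives $d_1\ge A_k/(4\Lambda)$ in every instruction. It follows that

$$
\text{at the end of each phase, one coordinate is zero and all others have magnitude at least } \frac{A_k}{4\Lambda}.\tag{6}
$$

In the last instruction $d_3\ge0.99A_{k+1}$. Hence, at the end of the round, all coordinates except the incoming one have magnitude at least $0.99A_{k+1}$.

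Each of phases 1, 4 and 5 lasts at most $J$, so it at most doubles $J$. Phases 2 and 3 together increase $J$ by at most $3\Lambda X_k$, because each register is multiplied only once per round. One instruction therefore takes $J$ to at most $8J+12\Lambda X_k$. Throughout the round,

$$
J\le(2^{27}+7020\Lambda)X_k\le0.93\cdot2^{28}X_k .\tag{7}
$$

*Step 2: The actual round.* Constants in $\mathcal O(\cdot)$ now depend only on $U$. By (5), any quantity $\mathcal O(W_k)$ is negligible compared with $A_k/(4\Lambda)$ when $L_0$ is large. We also take $L_0$ large enough that $W_k\ge U$ and $\tau_t\ge2$. While the clock is at most $2^{28}X_k$, we have $w_t\le W_k$.

Consider a phase with mode $\nu$ and incoming coordinate $i$. Suppose that $|z(i)|\le W_k$, and that the position and the clock are within $\mathcal O(W_k)$ of their ideal values.

The *crossing part* of the phase lasts until $\nu_iz(i)\ge W_k$. By (T2), coordinate $i$ moves in the correct direction at speed at least $1/2$ as long as all others keep margin $W_k$. The crossing thus takes clock time at most $5W_k$. By (T1), the other coordinates move by at most $5UW_k$ in that time. By (I1) and (6), they do keep their margins.

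The *regular part* then lasts until some $\nu_jz(j)<W_k$. During it, the sequence is settled in $\nu$, and (T2) applies to every coordinate. The accumulated deviation from straight motion is at most

$$
\sum_t\lambda/\tau_t\le1+\log(2^{28}X_k)\le W_k .
$$

The incoming coordinate keeps moving away from zero. The coordinate that ends the ideal phase approaches zero at speed at least one, and all others stay far from zero by (6). The same coordinate therefore ends the actual phase, and its magnitude is then at most $W_k$ by (T1). The position and the clock are again within $\mathcal O(W_k)$ of their ideal values.

A round has twenty phases, so its total error is $\mathcal O(W_k)$. By (7), the clock does stay below $2^{28}X_k$. Step 1, (5) and (7) give (I1) and (I3) for $k+1$. The error in the logarithm of each register grows by $\mathcal O(W_k/A_k)\le2^{-k-1}/100$, which gives (I2).

*Step 3: The conclusions.* During the phases of a non-halting node $q$, the control $c_q$ is positive, so the sequence is not settled in a halting mode. If a halting node is reached, the sequence settles there by the end of the crossing part. If none is reached, modes 1 and 2 have regular parts infinitely often. This proves (1).

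The flag $H$ keeps margin at least $W_k$ up to time $t_*$, which proves (2).

Finally, suppose that $T$ lies in round $k$, counting the halting phase as a round. By (T1), $\|z_t\|\le U\tau_t$. Hence (I2) gives $X_k\le2U\tau_T$. Before $T$ there are at most $40(k+1)=\mathcal O(\log\tau_T)$ crossing and regular parts. The crossing parts contain at most $100\sum_{k'\le k}W_{k'}/\lambda=\mathcal O(w_T/\lambda)$ steps. This proves (3). ∎

## Appendix C. Proof of Proposition 3.3

We may assume that $\epsilon<G$.

### C.1 The MDP

Let $h_j=(\sigma_0-m_j)/(\sigma_0-\sigma_1)$, so that $h_j=a$ when $m_j=m(a)$ for $a\in\{0,1\}$. Let $\hat F_i$ be the multilinear polynomial in $(h_j)_{j\in\mathcal I\setminus\{i,H\}}$ that interpolates $F_i$, with $h_j=1$ representing the sign $+1$. Define

$$
\Gamma_i=\frac{1-m_\star}{1-\sigma_1}\hat F_i,\qquad\phi=(1-m_\star)(m_\star-\sigma_1).
$$

For small positive rationals $\chi,\iota,\eta,\lambda$, apply the construction of Section 3.1 with

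$$
f_\star=\eta,\qquad f_i=\lambda\Gamma_i+\chi z^\ell(i)\phi\quad(i\in\mathcal I).
$$

Put $\kappa=\dfrac{\sigma_1(1-\gamma\sigma_0)}{\sigma_0(1-\gamma\sigma_1)}\in(0,1)$. The remaining states are as follows.

- We set $\mathcal R(s_1,1)=1$, $\mathcal R(s_0,0)=\kappa$ and $\mathcal R(s_a,1-a)=0$. Under both actions, $s_a$ jumps to a uniform state with probability $\iota$ and otherwise stays put.
- We wire $\chi(2h_H-1)$ into $o$. With probability $\iota$, the state $o$ jumps to a uniform state. With the remaining probability $\psi=1-\mathcal O(\chi+\iota)$, action $a$ leads to $s_a$.

All transition probabilities are positive. We have $D_{s_1}=1$, $D_{s_0}=-\kappa$, and

$$
D_o(\pi)=\chi\langle2h_H-1,\tilde V^\pi\rangle+\gamma\psi\big(\tilde V^\pi(s_1)-\tilde V^\pi(s_0)\big).\tag{8}
$$

Suppose that $\pi(a|s_a)\ge1-\iota$ for both $a$. Then (1) gives

$$
\tilde V^\pi(s_1)=\frac{\sigma_1}{1-\gamma\sigma_1}+\mathcal O(\iota),\qquad\tilde V^\pi(s_0)=\frac{\kappa\sigma_0}{1-\gamma\sigma_0}+\mathcal O(\iota).\tag{9}
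$$

The two main terms are equal by the choice of $\kappa$.

Let $\pi^\circ$ play 0 at $s_0$ and 1 everywhere else. By Proposition 3.1 (3), its true action difference is $f_i(1,\dots,1)=0$ at copies of $i\in\mathcal I$. The difference is $\eta$ at copies of $\star$, and it is $1$ and $-\kappa$ at $s_1$ and $s_0$. At $o$ it is

$$
\frac{\gamma(1-\kappa)}{1-\gamma}+\mathcal O(\chi+\iota)=G+\mathcal O(\chi+\iota).\tag{10}
$$

The constants in (9) and (10) do not depend on $\eta$ or $\lambda$. Once (10) is positive, $\pi^\circ$ is greedy for its own $Q$-function and hence optimal. Both actions are then optimal at every copy of every $i\in\mathcal I$.

### C.2 Choice of the Constants

We choose the constants in the order below. Each choice is effective, because all estimates have computable constants.

*The constants $\chi$ and $\iota$.* Choose $\chi$ and then $\iota$ so that $\chi(2h_H-1)$ and all $2\chi z^\ell(i)\phi$ are small, (10) is at least $G-\epsilon$, and the two values in (9) differ by at most $\chi/4$.

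*The scale.* Let $U=\max(2^{15},\max_iC_{\Gamma_i})$. Choose $L_1\ge L_0$ so that for all $\tau\ge L_1$, with $w=\tau^{3/4}$,

$$
w\ge12,\qquad Ue^{-\beta w/4}\le\frac1{2\tau},\qquad C_{h_H}e^{-\beta w/2}\le\frac18 .\tag{11}
$$

A logit of magnitude $v$ puts its policy within $e^{-\beta v}$ of a deterministic one. Thus, whenever (9) applies, (8) and Proposition 3.1 give

$$
\pm D_o(\pi)\ge\chi/2\quad\text{if every copy $x$ of $H$ has }\pm y(x)\ge L_1^{3/4}/2 .\tag{12}
$$

*The constant $\eta$.* Consider the *reference run*, in which $\lambda=0$ and $\xi_t=0$. Copies of $\star$ have logit $\eta t$. By Proposition 3.1, the logits of copies of $i\in\mathcal I$ converge to $Lz^\ell(i)$, where

$$
L=\chi\sum_{t\ge0}\phi\Big(m\big(1/(1+e^{-\beta\eta t})\big)\Big).
$$

The terms are nonnegative, since $\sigma_1\le m\le1$, and they decay geometrically. For $\max(\sigma_1,1/2)<\theta<1$ we have $m(\theta)=\sigma_1+1-\theta$, so $\phi(m(\theta))>0$. Hence $L\to\infty$ as $\eta\to0$. Fix $\eta\le1/8$ with $L\ge L_1$.

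In the reference run, the copies of $H$ converge to $-L$. By (12), the drift at $o$ is eventually at most $-\chi/2$.

*The time $t_1$.* Let $c=\min(\eta,\kappa)/2$, and require $\zeta\le c/2$. Condition (F1) gives $\|e_t\|\le2\zeta t$. In any faithful run, the logits at $s_0$, $s_1$ and the copies of $\star$ therefore favor the actions of $\pi^\circ$ and have magnitude at least $ct$.

Choose $t_1\ge1$ so that the reference run has $y_{t_1}(o)\le-\chi t_1/4-1$, and so that for all $t\ge t_1$,

$$
e^{-\beta ct}\le\iota,\qquad Ue^{-\beta ct}\le\frac1{2(2^\ell L+t)},\qquad\chi2^\ell C_\phi\sum_{k\ge t_1}e^{-\beta ck}\le1 .\tag{13}
$$

After $t_1$, equation (9) applies, and the term containing $\phi$ moves each logit by at most one in total.

*The constants $\lambda$ and $\zeta$.* The vector $y_{t_1}$ is a Lipschitz function of $(\lambda,\xi_0,\dots,\xi_{t_1-1})$. For small $\lambda$ and $\zeta$, it is within one of its reference value. Fix such a $\lambda\le1/t_1$ for which all $2\lambda\Gamma_i$ are small. Then all $f_i$ are small, and

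$$
\tau_t\ge\lambda t,\qquad w_t\ge\lambda t^{3/4}\qquad(t\ge t_1).
$$

We choose $\zeta\le\min(\lambda/8,\chi/16)$ last, small enough for the two further requirements below.

### C.3 The Logits Follow the Machine

Given a faithful run, define

$$
z_{t_1}=Lz^\ell,\qquad z_{t+1}(i)=z_t(i)+\lambda\langle\Gamma_i,\tilde V^{\pi_t}\rangle .
$$

This sequence satisfies (T1). For each copy $x$ of $i\in\mathcal I$, our choices give

$$
|y_t(x)-z_t(i)|\le3+|e_t(x)-e_{t_1}(x)|.\tag{14}
$$

We prove by induction on $T$ that

$$
|y_T(x)-z_T(i)|\le w_T/2\qquad(t_1\le T\le t_*).\tag{15}
$$

The case $T=t_1$ follows from (14). Suppose that (15) holds at all times before $T$. Proposition 3.1 (2), together with (11) and (13), gives (T2) at those times.

Continue $z_{t_1},\dots,z_T$ by the rule $z_{t+1}=z_t+\lambda F(\operatorname{sign}z_t)$, with $\operatorname{sign}0=1$. The continuation is admissible, so Proposition 3.2 applies up to time $T$.

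By part (2) of that proposition and (12), we have $D_o(\pi_t)\le-\chi/2$ on $[t_1,T)$. Hence, on this interval,

$$
y_t(o)\le-\chi t_1/4-\chi(t-t_1)/2+2\zeta t\le-\chi t/8 .\tag{16}
$$

Suppose that $z_t$ is settled in $\nu$ at a time $t<T$. Then every logit favors the action of $\pi^\nu$ and has magnitude at least $\min(w_t/2,ct,\chi t/8)$. For small $\zeta$, this is at least $\zeta\sqrt t/\beta$.

We can therefore apply (F2) on the settled intervals of Proposition 3.2 (3), and (F1) on the others. Using $T\le\tau_T/\lambda$, we obtain

$$
|e_T(x)-e_{t_1}(x)|\le C\zeta\big(T^{2/3}\log\tau_T+w_T/\lambda\big)\le C'\zeta w_T/\lambda,
$$

where $C'$ does not depend on $T$. For small $\zeta$ this is at most $w_T/4$. Since $w_T\ge12$, (14) now gives (15).

In particular, Proposition 3.2 (1) shows that $t_*<\infty$ exactly when the machine halts.

### C.4 The Two Outcomes

Suppose that the machine does not halt. Then (16) holds forever, so $\pi_t(0|o)\to1$. By (15), each copy of $u$ has logit at least $w_t/2$ infinitely often, and at most $-w_t/2$ infinitely often. Thus $\pi_t$ has no limit.

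Suppose that the machine halts, and let $\nu$ be the mode at time $t_*$. We claim that every copy $x$ of every $i\in\mathcal I\setminus\{H\}$ satisfies

$$
\nu_iy_t(x)\ge w_{t_*}/4+\lambda(t-t_*)/4\qquad(t\ge t_*).\tag{17}
$$

This holds at $t_*$ by (15). No $\Gamma_i$ involves $H$. So, while (17) holds, (11) and (13) give $\nu_i\langle\Gamma_i,\tilde V^{\pi_t}\rangle\ge1/2$ for $i\ne H$, and $\langle\Gamma_H,\tilde V^{\pi_t}\rangle\ge1/2$. If (17) holds before time $t$, then (F1) gives

$$
\nu_iy_t(x)\ge\frac{w_{t_*}}2-1+\frac\lambda2(t-t_*)-\zeta t_*^{2/3}-2\zeta(t-t_*).
$$

Since $\zeta\le\lambda/8$ and $w_{t_*}\ge\max(12,\lambda t_*^{3/4})$, this implies (17) at time $t$.

The lower bound on $\langle\Gamma_H,\tilde V^{\pi_t}\rangle$ and (F1) now show that the copies of $H$ tend to $+\infty$. By (12) and (F1), so does $y_t(o)$. Thus $\pi_t$ converges to a deterministic policy that agrees with $\pi^\circ$ outside the copies of letters in $\mathcal I$. By Section C.1, this policy is greedy for $Q^*$. ∎

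## Appendix D. Proof of Proposition 3.4

Let $\varrho>0$ be a small rational. Constants in this appendix are computable. They may depend on $\mathcal M$, $\zeta$ and the fixed parameters, but not on $\varrho$, the policy or the perturbation $\vartheta$ below.

### D.1 Perturbations That Preserve the Optimal Values

For each mode $\nu$, define

$$
I_\nu=\frac{1-m_\star}{1-\sigma_1}\prod_{j:\nu_j=1}h_j\prod_{j:\nu_j=-1}(1-h_j).
$$

By Proposition 3.1 and the identity $V^*=V^{\pi^\circ}$, the value functions of $\mathcal M$ satisfy

$$
\langle I_\nu,\tilde V^{\pi^{\nu'}}\rangle=\mathbb 1\{\nu=\nu'\},\qquad\langle I_\nu,V^*\rangle=0.\tag{18}
$$

Let $\vartheta=(\vartheta_{x,\nu})$ be indexed by copies and modes, with $\|\vartheta\|\le\varrho$. Define $\mathcal M_\vartheta$ by changing the reward and the transition row of each pair $(x,1)$, so that for every vector $V$,

$$
\mathcal R(x,1)+\gamma\sum_{s'}P(s'|x,1)V(s')\quad\text{increases by}\quad\sum_\nu\vartheta_{x,\nu}\langle I_\nu,V\rangle .
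$$

The linear part of $\langle I_\nu,\cdot\rangle$ vanishes on constant vectors, so the rows still sum to one. For small $\varrho$, the rewards stay in $[0,1]$, and each transition probability keeps at least half its value. By (18), $Q^*$ solves the optimality equation of $\mathcal M_\vartheta$. It is therefore unchanged.

Write $\tilde Q^\pi_\vartheta,\tilde V^\pi_\vartheta$ for the solution of (1) in $\mathcal M_\vartheta$. By contraction, $\|\tilde Q^\pi_\vartheta-\tilde Q^\pi\|=\mathcal O(\varrho)$ for all $\pi$.

Now let $\pi=\pi^\nu$ and $E=\tilde Q^\pi_\vartheta-\tilde Q^\pi$. Subtracting the two versions of (1) and using (18) gives

$$
E(s,a)=\mathbb 1\{s\in\mathcal X,\,a=1\}\big(\vartheta_{s,\nu}+\mathcal O(\varrho^2)\big)+\gamma\sum_{s'}P(s'|s,a)\big(\tilde V^\pi_\vartheta-\tilde V^\pi\big)(s').
$$

Since $\|\tilde V^\pi_\vartheta-\tilde V^\pi\|\le\|E\|$, we get $\|E\|\le2\varrho/(1-\gamma)$ for small $\varrho$. The wired polynomials are small, so $\|P(\cdot|x,1)-P(\cdot|x,0)\|_1\le(1-\gamma)/8$ for $x\in\mathcal X$. Hence

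$$
|E(x,1)-E(x,0)-\vartheta_{x,\nu}|\le\varrho/4+\mathcal O(\varrho^2)\le\varrho/2.\tag{19}
$$

### D.2 Cancelling the Sampling Bias

The transition probabilities are bounded below uniformly in $\vartheta$, so Lemma 2.1 holds with one constant $C$ for all $\mathcal M_\vartheta$. Set

$$
\alpha=(\varrho/4)^3,\qquad K=\lceil C\alpha^{-1}\log(1/\alpha)\rceil .
$$

For small $\varrho$, the root mean square error of the critic is at most $\varrho/4$. In particular, we can ensure $\varepsilon_c\le\epsilon$.

Run the critic on $\mathcal M_\vartheta$ with target policy $\pi$ and first pair $Y$, and let $Q$ be its output. Define

$$
b_s(\pi,Y)=\mathbb E[Q(s,1)-Q(s,0)]-D_s(\pi),
$$

where $D$ is still the drift of $\mathcal M$. Then $\|b\|=\mathcal O(\varrho)$.

Let $\Psi(\vartheta)_{x,\nu}$ be the average of $b_x(\pi^\nu,Y)$ over the stationary state-action distribution of the behavior chain in $\mathcal M_\vartheta$. By (19) and the bound on the critic error,

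$$
\|\vartheta-\Psi(\vartheta)\|\le\varrho .
$$

The map $\Psi$ is a rational function with rational coefficients, and it is continuous on the cube $\|\vartheta\|\le\varrho$. Brouwer's theorem, applied to $\vartheta\mapsto\vartheta-\Psi(\vartheta)$, gives a zero of $\Psi$ in this cube.

A nonempty semialgebraic set defined over $\mathbb Q$ contains a real algebraic point, and such a point can be computed [4]. Fix such a zero $\vartheta$, and let $\mathcal M'=\mathcal M_\vartheta$.

### D.3 Controlling the Fluctuations

Let $Y_t$ be the first pair of batch $t$, and let $\mathcal F_t$ be the history up to and including that pair. The policy $\pi_t$ is $\mathcal F_t$-measurable. By the Markov property, the coordinates of

$$
M_t=\sum_{k<t}\big(\xi_k-b(\pi_k,Y_k)\big)
$$

are martingales whose increments have second moment $\mathcal O(\varrho^2)$.

The process $(Y_t)$ is a Markov chain. Its kernel $\mathsf P$ consists of $K+n$ steps of the behavior chain, so for small $\varrho$ it contracts total variation by a factor of at most $1/2$.

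For each copy $x$ and mode $\nu$, the function $b_x(\pi^\nu,\cdot)$ has stationary mean zero. Hence $g=\sum_{j\ge0}\mathsf P^jb_x(\pi^\nu,\cdot)$ is well defined and satisfies $\|g\|=\mathcal O(\varrho)$. Moreover,

$$
\sum_{k<t}b_x(\pi^\nu,Y_k)=g(Y_0)-g(Y_t)+\sum_{k<t}\big(g(Y_{k+1})-\mathsf Pg(Y_k)\big).\tag{20}
$$

The last sum is another martingale with increments of size $\mathcal O(\varrho)$.

For any of these finitely many martingales $Z$, Kolmogorov's inequality on dyadic blocks gives

$$
\mathbb P\big(\exists t\ge1:|Z_t|>\zeta t^{2/3}/8\big)\le\sum_{j\ge0}\frac{\mathcal O(\varrho^2)\,2^{j+1}}{\zeta^22^{4j/3}}=\mathcal O(\varrho^2).
$$

For small $\varrho$, with probability at least $1-\epsilon$, all of them satisfy $|Z_t|\le\zeta t^{2/3}/8$ at all times. We work on this event. Then

$$
\|e_{t'}-e_t\|\le\zeta t'^{2/3}/4+\mathcal O(\varrho)(t'-t),
$$

which gives (F1) for small $\varrho$.

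For (F2), we must replace $\pi_k$ by $\pi^\nu$ in the bias term. Each inner step of the critic has the form $Q\mapsto Q+\alpha(\mathsf AQ+\mathsf b)$, where $\mathsf A$ and $\mathsf b$ are uniformly bounded and uniformly Lipschitz in $\pi$. On every batch, the output is therefore Lipschitz in $\pi$ with constant $e^{\mathcal O(\alpha K)}\le\varrho^{-\mathcal O(1)}$. The drift $D$ is Lipschitz as well. Under the hypothesis of (F2), for some constant $C_1$,

$$
\sum_{k=t}^{t'-1}\|b(\pi_k,Y_k)-b(\pi^\nu,Y_k)\|\le\sum_{k\ge0}\min\big(C_1\varrho,\;\varrho^{-C_1}e^{-\zeta\sqrt k}\big)=\mathcal O\big(\varrho\log^2(1/\varrho)\big).
$$

Combining this with (20) and the martingale bounds, we obtain for every $x\in\mathcal X$

$$
|e_{t'}(x)-e_t(x)|\le\zeta t'^{2/3}/2+\mathcal O\big(\varrho\log^2(1/\varrho)\big)\le\zeta t'^{2/3},
$$

once $\varrho$ is small. This is (F2). Only finitely many smallness conditions were imposed on $\varrho$, and each is effective. ∎
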